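\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dr}{\mathrm{Dr}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\quad$\blacksquare$\par\medskip}

\begin{document}

\title{Sums of ultra valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many ultra valuations must be added together to obtain an
arbitrary real set function on $n$ items.
The answer is $n$, up to an additive term $O(\log n)$.
Every set function is the sum of $n+1$ ultra valuations, not necessarily monotonic.
Almost every set function needs at least $n - 2\log_2 n - O(1)$ of them, even when
subtraction is allowed.
The lower bound rests on an anti-Ramsey theorem: for $k \geq 2$, a coloring of the
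$k$-sets in which no $(k+1)$-set sees three colors has at most
$(1+O(2^{-k/2}))\binom{n}{k-1}/k$ colors.
The same theorem gives the dimension of the family of ultra valuations within a factor
$2+o(1)$.
It shows that the space of valuated matroids of rank $k$ has dimension
$(1+o(1))\binom{n}{k}/n$ when $k \to \infty$ and $k = o(n)$.
Complementarities in the summands are essential: a sum of substitutes valuations may
need exponentially many substitutes summands.
\end{abstract}

\section{Introduction} \label{sec:intro}
Economists and tropical geometers have both had reasons to ask how large a family of
set functions defined by an exchange property can be.

On the economic side the family of interest has been that of the substitutes valuations
of Kelso and Crawford~\cite{KC}.
Lehmann, Lehmann and Nisan~\cite{LLN} found that it has measure zero.
Hajek~\cite{Hajek} used error-correcting codes to show that its dimension is
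nevertheless exponential in the number $n$ of items.
Lehmann~\cite{Lehmann} studied the larger family of ultra valuations, which are the
well-layered maps of Dress and Terhalle~\cite{DT}.
They allow complementarities, they can be maximized greedily, and they have since been
applied to contract design by Feldman and Yashin~\cite{FY}.
They too have measure zero.

Geometers have studied the Dressian $\Dr(k,n)$, the space of the real-valued valuated
matroids~\cite{DW} of rank $k$ on $n$ items.
Its dimension was estimated by Herrmann, Jensen, Joswig and Sturmfels~\cite{HJJS}, by
Joswig and Schr\"oter~\cite{JS} and by Pendavingh~\cite{Pendavingh}.
For $k \geq 3$ the best general bounds we know of are
\begin{equation} \label{eq:known}
\frac{1}{n}\binom{n}{k} \: \leq \: \dim \Dr(k,n) \: \leq \: \frac{3}{n-k+3}\binom{n}{k}.
\end{equation}
The lower bound comes from the codes of Graham and Sloane~\cite{GS}, see~\cite{JS}, and
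the upper bound is Pendavingh's.

Neither substitutes nor ultra valuations are closed under addition.
Balkanski and Paes Leme~\cite{BPL} studied when the sum of two substitutes valuations is
substitutes.
Our question goes the other way: {\em which valuations are sums of ultra valuations, and
how many summands does one need?}
If the items are public goods, this is the number of ultra agents needed to produce a
given social welfare function.
Sums of substitutes valuations are submodular, but ultra valuations face no such
obstacle.
Decompositions into members of full-dimensional families are known to be short: any set
function vanishing on the empty set is the difference of two coverage functions,
see~\cite{BGILS}.
For ultra valuations the question does not seem to have been raised.

Let $\rho(n)$ be the least $m$ such that every valuation on $n$ items is a sum of $m$
ultra valuations.
We shall prove that
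\[
n - 2 \log_2 n - O(1) \: \leq \: \rho(n) \: \leq \: n + 1 .
\]
The upper bound is short.
It combines the idea of Hajek's speckled valuations with the codes of Varshamov and
Tenengolts~\cite{VT}, and its summands are very simple: each is a constant that has been
lowered on the words of a code.
The substance of the paper is the lower bound, which says that all the other ultra
valuations together save only $O(\log n)$ summands.
From~(\ref{eq:known}) one would get only $\rho(n) \geq n/3$.
The argument that removes this factor $3$ also removes it, asymptotically,
from~(\ref{eq:known}): the lower bound there is asymptotically exact when
$k \to \infty$ and $k = o(n)$.

\section{Basic notions and notations} \label{sec:basic}
The set of items is $\Omega = \{1, \ldots, n\}$ and its subsets are called bundles.
A valuation is any function $v : 2^{\Omega} \rightarrow \R$.
As in~\cite{Lehmann}, neither monotonicity nor normalization is assumed.
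We write $A + x$ for $A \cup \{x\}$ when $x \notin A$, and $A - x$ for $A - \{x\}$ when
$x \in A$.
The bundles of size $k$ form the $k$-slice.
The {\em facets} of $A$ are the bundles $A - x$.
A valuation is symmetric if $v(A)$ depends only on $|A|$, and additive if it is of the
form $\sum_{x \in A} p_x$.

\begin{definition} \label{def:ultra}
A valuation $v$ is an {\em ultra} valuation iff it satisfies property {\bf RGP}: for any
bundle $S$ and any distinct $x, y, z \notin S$, the maximum of the three sums
\[
v(S+x+y) + v(S+z), \quad v(S+x+z) + v(S+y), \quad v(S+y+z) + v(S+x)
\]
is attained at least twice.
\end{definition}

Let $c_S(x,y) = v(S+x+y) - v(S+x) - v(S+y) + v(S)$ be the complementarity of $x$ and $y$
given $S$.
Then {\bf RGP} says that every $c_S$ satisfies the ultrametric inequality, and $v$ is
submodular iff no complementarity is positive.
Adding a symmetric or an additive valuation shifts the three sums equally, and therefore
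preserves {\bf RGP}.

Two known results will be used.
First, by Theorem 2 of~\cite{Lehmann}, $v$ is an ultra valuation iff for any $A, B$ with
$|A| \leq |B|$ and any $x \in A - B$ some $y \in B - A$ satisfies
\[
{\bf Exchange} \qquad v(A) + v(B) \: \leq \: v(A-x+y) + v(B-y+x).
\]
Secondly, a valuation is substitutes iff it is ultra and submodular
(Theorem 10 of~\cite{RGP}, Theorem 3 of~\cite{Lehmann}).

The ultra valuations form a finite union of polyhedral cones, and so do the substitutes
valuations.
The dimension of such a union is the largest dimension of one of its cones.

\section{Plan of this paper} \label{sec:plan}
Section~\ref{sec:upper} decomposes any valuation into $n+1$ ultra valuations.
Section~\ref{sec:colorings} bounds the number of degrees of freedom in a slice of an
ultra valuation by the number of colors in a certain kind of coloring.
Section~\ref{sec:colors}, the core of the paper, bounds this number of colors.
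Section~\ref{sec:lower} deduces the lower bound on $\rho(n)$ and
Section~\ref{sec:dimension} deduces the bounds on dimensions.
Section~\ref{sec:substitutes} considers substitutes summands.
Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:lemmas} contains the estimates needed in Section~\ref{sec:colors}.

\section{Every valuation is a short sum} \label{sec:upper}
\begin{definition} \label{def:code}
A family of bundles is a {\em code} iff it contains no two bundles of the form $A$ and
$A + x$, and no two bundles of the form $A$ and $A - x + y$.
\end{definition}
These are the codes that correct one asymmetric error.
The following is the version, for ultra valuations, of a construction found
in~\cite{Hajek} and, for a single slice, in~\cite{HJJS, JS}.

\begin{lemma} \label{le:code}
If $u \leq 0$ and $u$ vanishes outside a code, then $u$ is an ultra valuation.
\end{lemma}
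\begin{proof}
Any two bundles that appear in different sums of Definition~\ref{def:ultra} form one of
the pairs excluded by Definition~\ref{def:code}.
So two of the sums are zero, and the third is at most zero.
\end{proof}

\begin{theorem} \label{the:upper}
Every valuation on $n$ items is the sum of $n+1$ ultra valuations.
\end{theorem}
\begin{proof}
Following~\cite{VT}, for $i = 0, \ldots, n$ let ${\cal C}_i$ consist of the bundles $A$
with $\sum_{x \in A} x \equiv i \pmod{n+1}$.
The items are distinct and nonzero modulo $n+1$, so each ${\cal C}_i$ is a code.
Let $\mu$ be the maximum of $v$.
Put $u_i(A) = v(A) - \mu$ if $A \in {\cal C}_i$ and $u_i(A) = 0$ otherwise.
By Lemma~\ref{le:code} each $u_i + \mu/(n+1)$ is an ultra valuation, and these
valuations add up to $v$.
\end{proof}

One cannot ask for monotonic summands, even if $v$ is monotonic.
On three items $x, y, z$, let $v(A) = 1$ if $x, y \in A$ and $v(A) = 0$ otherwise.
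In a decomposition into monotonic summands, $z$ has marginal value zero everywhere in
each summand, so that $c_{\emptyset}(x,z) = c_{\emptyset}(y,z) = 0$.
Then {\bf RGP} forces $c_{\emptyset}(x,y) \leq 0$ in each summand, whereas for $v$ this
complementarity is $1$.
The example also shows that a sum of ultra valuations on disjoint sets of items need not
be ultra, contrary to a remark in Section 10 of~\cite{Lehmann} but in agreement with
Appendix B there.

Monotonicity is recovered if one allows a cost that depends only on the number of items.
For $L > 0$ let $s_L(A) = L \, |A| \, (2n - |A|)$.

\begin{corollary} \label{co:signed}
For every valuation $v$ and every large enough $L$, the valuation $v + (n+1) s_L$ is the
sum of $n+1$ monotonic substitutes valuations.
\end{corollary}
\begin{proof}
The marginal values of single items under $s_L$ are at least $L$ and its
complementarities equal $-2L$.
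For large $L$, adding $s_L$ to a summand of Theorem~\ref{the:upper} makes it monotonic
and submodular, and leaves it ultra.
\end{proof}

\section{From valuations to colorings} \label{sec:colorings}
\begin{definition} \label{def:gallai}
Let $2 \leq k \leq n$.
A coloring $\chi$ of the $k$-slice is a {\em Gallai coloring} iff the facets of any
bundle of size $k+1$ receive at most two colors.
The largest number of colors used by a Gallai coloring is denoted $\gamma(n,k)$.
\end{definition}
For $k = 2$ these are the edge colorings of a complete graph without a rainbow triangle,
and Erd\H{o}s, Simonovits and S\'os~\cite{ESS} showed that $\gamma(n,2) = n - 1$.
The anti-Ramsey number $\gamma(n,3)$ is studied in~\cite{BS, CY}.
We shall need large values of $k$.

\begin{lemma} \label{le:reduction}
Let $2 \leq k \leq n$.
The restrictions of the ultra valuations to the bundles of size at most $k$ are
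contained in finitely many linear subspaces, defined over the rationals, each of
dimension at most
\[
d(n,k) \: = \: 1 + n + \sum_{j=2}^{k} \gamma(n,j).
\]
\end{lemma}
\begin{proof}
Let $v$ be an ultra valuation.
For every $S$ with $|S| \leq k - 2$ and every three items outside $S$, choose two equal
sums in Definition~\ref{def:ultra}.
With suitable names for the three items, $v$ is a solution of the equation
\begin{equation} \label{eq:link}
f(S+x+y) - f(S+x+z) \: = \: f(S+y) - f(S+z).
\end{equation}
Only finitely many systems of equations arise in this way.
Fix one of them.

Join $S+x+y$ to $S+x+z$ by an edge for each equation~(\ref{eq:link}) of the system, and
color the $j$-slice, $2 \leq j \leq k$, by the connected components.
Any three facets of a bundle of size $j+1$ are of the form $S+x+y$, $S+x+z$, $S+y+z$,
and so two of them are joined.
The coloring is therefore a Gallai coloring.
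Once a solution $f$ is known on the $(j-1)$-slice, the equations determine it on a whole
color class of the $j$-slice from its value on one member.
So $f$ is determined by its values on the empty bundle, on the $n$ singletons and on one
bundle of each color.
\end{proof}

\section{The number of colors} \label{sec:colors}
Take bundles of size $k$ no two of which share a facet.
Give each its own color, and give one more color to the rest of the slice.
This is a Gallai coloring, and each private color uses up $k$ of the $\binom{n}{k-1}$
bundles of size $k-1$.
We shall show that, for large $k$, no Gallai coloring has many more than
$\binom{n}{k-1}/k$ colors.

Fix a Gallai coloring $\chi$ of the $k$-slice.
For a bundle $A$ of size $k$ and $x \in A$ let
\[
D_x(A) \: = \: \{ z \notin A \, : \, \chi(A - x + z) = \chi(A) \}
\]
be the set of items that can replace $x$ without a change of color.

\begin{lemma} \label{le:either}
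If $|T| = k-1$ and $\chi(T+a) \neq \chi(T+b)$, then for every $y \in T$ either
$b \in D_y(T+a)$ or $a \in D_y(T+b)$.
\end{lemma}
\begin{proof}
The bundle $T - y + a + b$ is a facet of $T + a + b$, so it has the color of $T+a$ or
that of $T+b$.
\end{proof}

Given a linear order $\prec$ on the items, call $A$ {\em minimal} if $x \prec z$ for all
$x \in A$ and all $z \in D_x(A)$.
Every color class contains a minimal bundle: take a member for which the sum of the
positions of its items is least.
This already gives a good bound.

\begin{lemma} \label{le:first}
For $2 \leq k \leq n$ one has $\gamma(n,k) \leq \binom{n}{k-1}/(k-1)$.
\end{lemma}
\begin{proof}
Fix any order.
To each minimal bundle assign the $k-1$ facets that contain its last item.
We claim that no $T$ is assigned twice.
Suppose it is assigned to $T+a$ and to $T+b$, with $a \prec b$.
Then the last item $y$ of $T$ comes after both $a$ and $b$.
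The two colors differ, since otherwise $a \in D_b(T+b)$ and $T+b$ is not minimal.
Lemma~\ref{le:either} and minimality now give $y \prec b$ or $y \prec a$, a
contradiction.
\end{proof}

One cannot simply replace $k-1$ by $k$ in the denominator, as the following coloring of
triples shows (compare~\cite{CY}).
Let the items be the points of an affine space over the field with seven elements, and
draw a Fano plane on the seven points of each affine line.
Give each Fano triple its own color, give one color per affine line to its other
triples, and give one color to all non-collinear triples.
This is a Gallai coloring with at least $\frac{8}{7}\binom{n}{2}/3$ colors.
Our main technical result is that the gain from such constructions decays exponentially
with $k$.

\begin{theorem} \label{the:colors}
For $300 \leq k \leq n$,
\[
\gamma(n,k) \: \leq \: \frac{1 + 2^{-k/2}}{k} \binom{n}{k-1}.
\]
\end{theorem}
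\begin{proof}
We order the items uniformly at random, as in the usual proof of the Caro--Wei
bound~\cite{AS}, and let $p(A)$ be the probability that $A$ is minimal.
The number of colors is at most $\sum_A p(A)$.

Let $h = \lfloor k/2 \rfloor$ and $g = \lfloor k/4 \rfloor$.
For $|T| = k-1$ and $a \notin T$ define
\[
Z_T(a) \: = \: \{ z \notin T + a \, : \, z \in D_y(T+a) \mbox{ for at least $h$ items }
y \in T \}.
\]
Lemma~\ref{le:loads}, in Appendix~\ref{app:lemmas}, shows that for every $T$
\begin{equation} \label{eq:tail}
\sum_{a \, : \, |Z_T(a)| \geq g} p(T+a) \: \leq \: 2^{-k/2}
\end{equation}
and
\begin{equation} \label{eq:slack}
\sum_{a \, : \, D_y(T+a) \neq \emptyset \text{ for some } y \in T} p(T+a)
\: \leq \: \frac{3}{4}.
\end{equation}

Call a bundle $A$ of size $k$ {\em isolated} if all the sets $D_x(A)$ are empty.
Two distinct isolated bundles cannot share a facet.
If they have the same color this follows from the definition, and if they do not it
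follows from Lemma~\ref{le:either}.
Call a bundle of size $k-1$ {\em covered} if it is a facet of an isolated bundle, and
let $c$ be the number of covered bundles.
We split the $k$-slice into three parts.

The first part, ${\cal A}_1$, consists of the isolated bundles.
Each is minimal in every order and no two share a facet, so
\begin{equation} \label{eq:part1}
k \sum_{A \in {\cal A}_1} p(A) \: = \: c .
\end{equation}

The second part, ${\cal A}_2$, consists of the bundles that are not isolated and have
fewer than $g$ covered facets.
Let $A \in {\cal A}_2$ and choose $y \in A$ with $D_y(A) \neq \emptyset$.
Of the $k-1$ facets of $A$ that contain $y$, at least $k - g \geq 3k/4$ are not covered.
For each such facet $T$ the term $p(A)$ appears in~(\ref{eq:slack}).
Summing~(\ref{eq:slack}) over the bundles $T$ that are not covered, we get
\begin{equation} \label{eq:part2}
k \sum_{A \in {\cal A}_2} p(A) \: \leq \: \binom{n}{k-1} - c .
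\end{equation}

The third part, ${\cal A}_3$, consists of the bundles that are not isolated and have at
least $g$ covered facets.
Let $A \in {\cal A}_3$.
For each covered facet $A - y$ there is an item $z_y \notin A$ such that $A - y + z_y$
is isolated.
The items $z_y$ are distinct, because $A - y + z$ and $A - y' + z$ share a facet.
Since $A - y + z_y$ is isolated, its color is not that of $A$.
Apply Lemma~\ref{le:either} to these two bundles.
Isolation excludes one of the two alternatives, and we are left with
\[
z_y \in D_x(A) \quad \mbox{for every } x \in A - y .
\]
Now let $a$ be any item of $A$ and $T = A - a$.
At least $k - 2 \geq h$ items of $T$ lie in $A - y$, so $z_y \in Z_T(a)$.
Therefore $|Z_T(a)| \geq g$, and $p(A)$ appears in~(\ref{eq:tail}) for each of the $k$
facets of $A$.
Summing~(\ref{eq:tail}) over all $T$ gives
\begin{equation} \label{eq:part3}
k \sum_{A \in {\cal A}_3} p(A) \: \leq \: 2^{-k/2} \binom{n}{k-1}.
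\end{equation}
The theorem follows by adding~(\ref{eq:part1}), (\ref{eq:part2}) and~(\ref{eq:part3}).
\end{proof}

It is convenient to have one inequality for all slices.
No effort has been made to optimize its constant.

\begin{corollary} \label{co:colors}
Let $\epsilon_j = 2^{150 - j/2}$.
For $2 \leq j \leq n$,
\[
\gamma(n,j) \: \leq \: \frac{1 + \epsilon_j}{j}\binom{n}{j-1}
\: = \: \frac{1 + \epsilon_j}{n-j+1}\binom{n}{j}.
\]
\end{corollary}
\begin{proof}
For $j \geq 300$ use Theorem~\ref{the:colors}.
For $j < 300$ one has $\epsilon_j \geq 1$ and Lemma~\ref{le:first} suffices.
\end{proof}

\section{Almost $n$ summands are needed} \label{sec:lower}
\begin{theorem} \label{the:lower}
Let $n \geq 1000$ and $m < n - 2\log_2 n - 303$.
The valuations that are real linear combinations of $m$ ultra valuations lie in finitely
many proper linear subspaces defined over the rationals.
Consequently, for $n \geq 1000$,
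\[
n - 2\log_2 n - 303 \: \leq \: \rho(n) \: \leq \: n+1 .
\]
\end{theorem}
\begin{proof}
Let $k = \lceil 2 \log_2 n \rceil + 300$, so that $k \leq n/3$ and $m \leq n - k - 3$.
Let $N = \sum_{j=0}^{k}\binom{n}{j}$.
For $2 \leq j \leq k$ we have $\epsilon_j \leq 2^{(k-j)/2}/n$.
Since $k \leq n/3$ we also have $\binom{n}{j} \leq 2^{j-k}\binom{n}{k}$.
Therefore
\[
\sum_{j=2}^{k} \epsilon_j \binom{n}{j} \: \leq \: \frac{N}{n} \sum_{i \geq 0} 2^{-i/2}
\: \leq \: \frac{7N}{2n}.
\]
Moreover $n(n+1) \leq N/(2n)$, because $N \geq \binom{n}{4}$.
By Corollary~\ref{co:colors},
\[
(n-k+1) \, d(n,k) \: \leq \: n(n+1) + \sum_{j=2}^{k}(1+\epsilon_j)\binom{n}{j}
\: \leq \: \Bigl(1 + \frac{4}{n}\Bigr) N .
\]
But $m(1 + 4/n) < m + 4 \leq n-k+1$, and so $m \, d(n,k) < N$.

Restrict a linear combination of $m$ ultra valuations to the $N$ bundles of size at most
$k$.
The restriction lies in a sum $V_1 + \cdots + V_m$ of subspaces given by
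Lemma~\ref{le:reduction}.
There are finitely many such sums, and each is a rational subspace of $\R^N$ of
dimension less than $N$.
This proves the first claim.
Finitely many proper subspaces do not cover the space of valuations, which gives the
lower bound on $\rho(n)$.
The upper bound is Theorem~\ref{the:upper}.
\end{proof}

The lower bound thus holds for all valuations outside a set of measure zero.
It holds whenever the values of $v$ are linearly independent over the rationals, for
instance when they are the logarithms of distinct primes.
It also holds for some monotonic submodular valuations, since a term $\pm s_L$ can be
absorbed in any one summand.

Note that the obstruction lies in bundles of logarithmic size.
The ultrametric $c_{\emptyset}$ has up to $n-1$ parameters for $\binom{n}{2}$ pairs, so
counting parameters on pairs gives only about $n/2$ summands.
The bound on the total dimension in the next section also gives only about $n/2$.

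\section{Dimensions} \label{sec:dimension}
\subsection{Ultra and substitutes valuations}
\begin{theorem} \label{the:dimension}
The ultra valuations and the substitutes valuations on $n$ items form families of the
same dimension $\delta(n)$, and
\[
\frac{2^n}{n+1} \: \leq \: \delta(n) \: \leq \: \frac{2^{n+1}}{n+1} + O(1.71^n).
\]
\end{theorem}
\begin{proof}
Substitutes valuations are ultra, and adding $s_L$ with $L$ large translates any bounded
set of ultra valuations into the substitutes valuations.
So the dimensions agree.
By Lemma~\ref{le:code} the dimension is at least the size of any code, and one of the
codes ${\cal C}_i$ has at least $2^n/(n+1)$ members.
For the upper bound note that $\binom{n}{j-1}/j = \binom{n+1}{j}/(n+1)$.
Lemma~\ref{le:reduction} and Corollary~\ref{co:colors} give
\[
\delta(n) \: \leq \: d(n,n) \: \leq \:
1 + n + \frac{2^{n+1} + 2^{150}(1 + 2^{-1/2})^{n+1}}{n+1}.
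\]
\end{proof}

The gap of a factor $2$ is the classical gap between the bounds on codes that correct
one asymmetric error.
By Lemma~\ref{le:code}, any smaller constant in our upper bound would apply to those
codes as well.

\subsection{Valuated matroids}
The Dressian $\Dr(k,n)$ is the set of real functions $f$ on the $k$-slice such that, for
any $S$ of size $k-2$ and any distinct $e, x, y, z \notin S$, the maximum of
\begin{equation} \label{eq:plucker}
\begin{gathered}
f(S+x+y) + f(S+z+e), \qquad f(S+x+z) + f(S+y+e), \\
f(S+y+z) + f(S+x+e)
\end{gathered}
\end{equation}
is attained at least twice.
We do not factor out the additive functions.
Taking complements identifies $\Dr(k,n)$ with $\Dr(n-k,n)$, so we may assume
$k \leq n/2$.

\begin{theorem} \label{the:dressian}
For $2 \leq k \leq n/2$, with an absolute implied constant,
\[
\dim \Dr(k,n) \: \leq \: n + \frac{1 + O(2^{-k/2})}{n-k}\binom{n}{k}.
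\]
If $k \to \infty$ and $k = o(n)$, then $\dim \Dr(k,n) = (1+o(1))\binom{n}{k}/n$.
\end{theorem}
\begin{proof}
Say that a bundle of size $k$ has level $j$, $0 \leq j \leq k$, if the smallest item it
misses is $e = k - j + 1$.
Such a bundle consists of the items $1, \ldots, e-1$ and of $j$ among the $n-k+j-1$
items larger than $e$.
There are $N_j = \binom{n-k+j-1}{j}$ bundles of level $j$, and
$\sum_j N_j = \binom{n}{k}$.

For $j \geq 2$ consider the conditions~(\ref{eq:plucker}) in which $e = k-j+1$ and $S$
contains $1, \ldots, e-1$.
In each of the three sums the first bundle has level $j$ and the second has a lower
level.
Choose two equal sums in each condition and join their bundles of level $j$.
As in Lemma~\ref{le:reduction}, the components form a Gallai coloring of the $j$-sets of
items larger than $e$, and a solution of the chosen equations is determined on level $j$
by the lower levels and one value per color.
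By Corollary~\ref{co:colors},
\[
\dim \Dr(k,n) \: \leq \: N_0 + N_1 + \sum_{j=2}^{k}\gamma(n-k+j-1, j)
\: \leq \: n + \sum_{j=2}^{k}\frac{(1+\epsilon_j)N_j}{n-k}.
\]
For $2 \leq j \leq k \leq n-k$ we have $N_{j-1}/N_j = j/(n-k+j-1) \leq 2/3$.
So $\epsilon_j N_j \leq (2\sqrt{2}/3)^{k-j}\epsilon_k N_k$, and these terms add up to
$O(2^{-k/2})\binom{n}{k}$.
This proves the first claim.
The second follows from it and from the lower bound in~(\ref{eq:known}).
\end{proof}

\section{Sums of substitutes valuations} \label{sec:substitutes}
By Corollary~\ref{co:signed} every valuation is a linear combination of $n+2$
substitutes valuations with a single negative coefficient.
By Theorem~\ref{the:lower} this number is optimal up to $O(\log n)$.
One could hope that a valuation which is a plain sum of substitutes valuations is also a
short plain sum of them.
This is far from being the case.

\begin{theorem} \label{the:substitutes}
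Let $n \geq 3$ and $M = \binom{n-1}{\lfloor (n-1)/2 \rfloor}$.
Some valuation on $n$ items is a sum of $M$ substitutes valuations but not of fewer.
\end{theorem}
\begin{proof}
Let ${\cal S}$ be the family of the $M$ bundles of size $1 + \lfloor (n-1)/2 \rfloor$
that contain the item $x = 1$.
For $S \in {\cal S}$ let $r_S(A) = |A| - 1$ if $S \subseteq A$ and $r_S(A) = |A|$
otherwise.
This is the rank function of the matroid whose only circuit is $S$, and matroid rank
functions are substitutes, see~\cite{BPL}.
Let $v = \sum_{S \in {\cal S}} r_S$.

Suppose $v = u_1 + \cdots + u_m$ with every $u_i$ substitutes.
Subtract from each $u_i$ a constant and an additive valuation so that it vanishes on the
empty bundle and on the singletons.
It is still substitutes, and now
\[
\sum_{i} u_i(A) \: = \: - \, |\{ S \in {\cal S} \, : \, S \subseteq A \}| .
\]
By submodularity each $u_i$ is non-increasing, and so $u_i \leq 0$.
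It follows that every $u_i$ vanishes on the bundles that include no member of
${\cal S}$, and that for every $S \in {\cal S}$ some $u_i(S)$ is negative.
It remains to show that no summand $u$ is negative on two distinct members $S$ and $S'$.

Suppose it is.
Choose $w \in S - S'$ and let $A = S - w$ and $B = (S \cup S') - x$.
Neither bundle includes a member of ${\cal S}$, so $u(A) = u(B) = 0$.
Since $|A| \leq |B|$ and $x \in A - B$, {\bf Exchange} and $u \leq 0$ give some
$y \in B - A$ with $u(B - y + x) = 0$.
Either $y = w$ or $y \in S' - S$.
So $B - y + x = (S \cup S') - y$ includes $S'$ or $S$, and $u$ is negative on it, a
contradiction.
\end{proof}

\section{Conclusion and open questions} \label{sec:conclusion}
Although ultra valuations have measure zero, $n+1$ of them add up to any given
valuation, and for almost every valuation this number cannot be lowered by more than
$O(\log n)$.
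The reason is that, in slices of large size $k = o(n)$, ultra valuations have
asymptotically no more degrees of freedom than constants lowered on a code.
The proof uses only one consequence of the ultrametric inequality: every triangle has
two equal sides.

The following questions remain.
\begin{itemize}
\item Is $\rho(n) \geq n - O(1)$?
\item For fixed $k \geq 3$, what are the asymptotics of $\gamma(n,k)$ and of
$\dim \Dr(k,n)$, and do they agree?
\item Is there a natural valuation with small integer values that needs $(1-o(1))n$
summands?
\item How many summands are needed to approximate every valuation with values in $[0,1]$
within a fixed additive error?
\end{itemize}

\appendix
\section{Technical lemmas} \label{app:lemmas}
We keep the notations of the proof of Theorem~\ref{the:colors}.
In particular $k \geq 300$, $h = \lfloor k/2 \rfloor$ and $g = \lfloor k/4 \rfloor$.
Fix a bundle $T$ of size $k-1$.
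For $a \notin T$ write $Z(a)$ for $Z_T(a)$ and let
\[
K(a) \: = \: \{ b \notin T \, : \, \chi(T+b) = \chi(T+a) \} \: = \: D_a(T+a) + a .
\]
The sets $K(a)$ partition $\Omega - T$ into classes.
If $T+a$ is minimal then $a$ is the first item of its class.
We generate the random order from independent variables $t_x$, uniform in $[0,1]$, with
$x \prec z$ iff $t_x < t_z$.

\begin{lemma} \label{le:tournament}
For every integer $r \geq 0$,
\[
\sum_{a \, : \, |Z(a)| = r} \frac{1}{|K(a)|} \: \leq \: 2r+1 .
\]
\end{lemma}
\begin{proof}
The sum is at most the number $s$ of classes that contain an item $a$ with $|Z(a)| = r$.
Choose one such item in each of these classes.
For two chosen items $a$ and $b$, one of the alternatives of Lemma~\ref{le:either} holds
for at least $\lceil (k-1)/2 \rceil = h$ items $y \in T$.
So $b \in Z(a)$ or $a \in Z(b)$.
Counting pairs gives $s(s-1)/2 \leq s r$, and therefore $s \leq 2r+1$.
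\end{proof}

\begin{lemma} \label{le:decay}
If $|Z(a)| = r$ then
\[
p(T+a) \: \leq \: \frac{r+1}{|K(a)|}\binom{h+r}{r}^{-1}.
\]
\end{lemma}
\begin{proof}
Write $K = K(a)$ and $Z = Z(a)$.
The case $r = 0$ is clear, so assume $r \geq 1$.
For each $z \in Z$ choose a set $Y_z \subseteq T$ of $h$ items $y$ with
$z \in D_y(T+a)$.
If $T+a$ is minimal, two events occur:
\begin{enumerate}
\item $a$ is the first item of $K - Z$, and
\item every $z \in Z$ comes after all the items of $Y_z$.
\end{enumerate}
They depend on the disjoint sets of items $K - Z$ and $T \cup Z$, and so they are
independent.
Since $a \in K - Z$ we have $|K| \leq |K - Z| + r \leq (r+1)|K - Z|$.
The first event therefore has probability at most $(r+1)/|K|$.

Let $w_z = 1 - \max_{y \in Y_z} t_y$.
Conditioning on the variables $t_y$, $y \in T$, and using the inequality of the
arithmetic and geometric means, the second event has probability
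\[
\mathbb{E} \prod_{z \in Z} w_z \: \leq \: \frac{1}{r}\sum_{z \in Z} \mathbb{E} \, w_z^r .
\]
Each $\mathbb{E} \, w_z^r$ is the probability that $r$ given items all come after $h$
other given items, which is $\binom{h+r}{r}^{-1}$.
\end{proof}

\begin{lemma} \label{le:twothirds}
If $D_y(T+a) \neq \emptyset$ for some $y \in T$, then $p(T+a) \leq 2/(3|K(a)|)$.
\end{lemma}
\begin{proof}
Let $z \in D_y(T+a)$ and $\kappa = |K(a)|$.
Minimality requires that $a$ be first in $K(a)$, which has probability $1/\kappa$, and
that $y \prec z$.
Condition on the first event.
If $z \notin K(a)$, then $y \prec z$ has probability $1/2$.
If $z \in K(a)$, then $\kappa \geq 2$ and the position $i$ of $z$ within $K(a)$ is
uniform in $\{2, \ldots, \kappa\}$.
Given $i$, the item $y$ precedes $z$ with probability $i/(\kappa+1)$.
The average is $(\kappa+2)/(2\kappa+2) \leq 2/3$.
\end{proof}

\begin{lemma} \label{le:loads}
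Inequalities~(\ref{eq:tail}) and~(\ref{eq:slack}) hold.
\end{lemma}
\begin{proof}
For $q \geq 1$ let $\sigma(q)$ be the sum of $p(T+a)$ over the items $a$ with
$|Z(a)| \geq q$.
By Lemmas~\ref{le:tournament} and~\ref{le:decay},
\[
\sigma(q) \: \leq \: \sum_{r \geq q} (2r+1)(r+1)\binom{h+r}{r}^{-1}
\: \leq \: 2 \, h! \sum_{r \geq q}\frac{(r+2)!}{(h+r)!}.
\]
If $b_r = (r+2)!/(h+r-1)!$ then $b_r - b_{r+1} = (h-3)(r+2)!/(h+r)!$.
The last sum telescopes, and
\begin{equation} \label{eq:sigma}
\sigma(q) \: \leq \: \frac{2 \, h! \, b_q}{h-3}
\: = \: \frac{2(q+1)(q+2)(h+q)}{h-3}\binom{h+q}{q}^{-1}.
\end{equation}

For $q = 1$ this gives $\sigma(1) \leq 12/(h-3) \leq 1/12$, since $h \geq 150$.
By Lemma~\ref{le:twothirds} and the case $r = 0$ of Lemma~\ref{le:tournament}, the terms
of~(\ref{eq:slack}) with $Z(a) = \emptyset$ add up to at most $2/3$.
As $2/3 + 1/12 = 3/4$, inequality~(\ref{eq:slack}) follows.

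For $q = g$ we have $h \geq 2g$ and $h + g \leq 2(h-3)$.
The largest of the $3g+1$ terms in the binomial expansion of $(1/3 + 2/3)^{3g}$ is
$\binom{3g}{g}(4/27)^g$, so
\[
\binom{h+g}{g} \: \geq \: \binom{3g}{g} \: \geq \: \frac{(27/4)^g}{3g+1}.
\]
Now $16(g+1)(g+2)(3g+1) \leq (27/16)^g$ for $g \geq 75$, and $k < 4g+4$.
So~(\ref{eq:sigma}) gives
\[
\sigma(g) \: \leq \: 4(g+1)(g+2)(3g+1)\Bigl(\frac{4}{27}\Bigr)^{g}
\: \leq \: 4^{-g-1} \: \leq \: 2^{-k/2},
\]
which is~(\ref{eq:tail}).
\end{proof}

\end{document}
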